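\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Log-concavity and optimal importance sampling\\ for jump-diffusions in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that a sum of $N$ independent random vectors of length at most $b$ becomes almost log-concave once Gaussian noise of variance $Cb^2\log(2N/\varepsilon)$ is added to each coordinate: its density is then within a factor $e^\varepsilon$ of a log-concave function at every point. The constant $C$ depends neither on the dimension nor on the laws of the vectors. At this noise level, for every log-concave pay-off, the law of the summands under the zero-variance importance sampling measure satisfies the entropy tensorization inequality with constant $2$. It can therefore be simulated by resampling one summand at a time. The order $\log N$ is optimal in both results. We apply them to L\'evy models with a nondegenerate Brownian part, whose jumps are small compared with the diffusion between monitoring dates, by a margin depending on the jump activity, the accuracy and the rarity of the pay-off. In such models, every bounded log-concave pay-off can be priced to a given relative error with polynomially many Black--Scholes valuations. The degree of the polynomial is universal, and the number of assets does not appear in it.
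\end{abstract}

\section{Introduction}

This paper asks when the optimal importance sampling measure of a model with jumps can actually be simulated, at a cost which stays polynomial when there are many assets and exercise is a rare event.

Consider $n$ assets with prices $S^i_t=S^i_0e^{X^i_t}$, where $X$ is a L\'evy process, and an option with price
$$
V=\E[F(X_{t_1},\dots,X_{t_m})].
$$
The best possible sampling measure is $d\PP^*=V^{-1}F\,d\PP$, under which the importance sampling estimator has zero variance. It is usually regarded as out of reach, and is replaced with an exponential tilt selected by a large deviations argument. This was done for Gaussian models in \cite{GHS,GR}, and for pure jump L\'evy processes by Genin and Tankov \cite{GT}. The latter authors single out the pay-offs for which $\log F$ is concave, among them basket and Asian puts, and find the asymptotically optimal Esscher transform by convex duality. Recent refinements include samplers which improve on the tilt for Gaussian noise \cite{LRSS}, and formal expansions of the prefactor for L\'evy noise \cite{PS}.

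These results concern a fixed model in a small-noise limit. A tilt cannot give polynomial bounds in the dimension: for a product pay-off on $n$ i.i.d.\ assets, the relative second moment of the best Esscher estimator is the $n$-th power of its value for one asset. In the Black--Scholes model there is a way out. The Gaussian density is log-concave, hence so is $\PP^*$, and the polynomial algorithms of \cite{DFK,AK,LV} apply. Jumps destroy log-concavity, and this argument with it.

Our main contribution is to show that very little Gaussian noise is needed to restore it, in any dimension. Let $Y=\xi_1+\dots+\xi_N$ be a sum of arbitrary independent vectors with $|\xi_j|\le b$, and let $G$ be an independent standard Gaussian vector.
\begin{itemize}
\item If $\sigma^2\ge C_0b^2\log(2N/\varepsilon)$, the density of $Y+\sigma G$ is everywhere within a factor $e^{\varepsilon}$ of a log-concave function (Theorem \ref{lc.thm}). The error is multiplicative, so the statement applies to events of arbitrarily small probability. Note that the variance of $Y$ in a given direction may be as large as $Nb^2$.
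\item If $\sigma^2\ge C_0b^2\log(2N)$, then for every log-concave pay-off $f(Y+\sigma G)$, the law of $(\xi_1,\dots,\xi_N)$ under $\PP^*$ satisfies the tensorization inequalities for entropy and variance with constant $2$, where a product measure has constant $1$ (Theorem \ref{ent.thm}). No regularity of $f$ is needed. It may be the indicator of a convex body.
\item Both statements can fail by a factor $\exp(N^{1/5})$ when $\sigma^2=\frac1{50}b^2\log N$ (Proposition \ref{sharp.prop}).
\end{itemize}
Theorem \ref{levy.thm} deduces that a bounded log-concave pay-off can be priced in a L\'evy model with polynomially many Black--Scholes valuations. It requires a nondegenerate Brownian part and a lower bound on the spacing of the dates. For finitely many jump sizes, this bound grows only like the logarithm of the expected number of jumps and like $\log\log(1/V)$. For general jumps with an exponential moment, it grows like $\log(1/V)$. Without a Brownian part we obtain a narrower result, which does not cover the variance gamma model. The constants are large, and we make no claim about numerical performance.

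The standard criterion for log-concavity of a Gaussian convolution asks that $\sigma$ exceed the radius of the support \cite{BGMZ}. Local limit theorems give convexity of the log-density of long sums in one dimension \cite{GOVW}. For random signs and a Gaussian pay-off, $\PP^*$ is an Ising model with a negative semidefinite interaction. The spectral conditions of \cite{BB,EKZ} bound the operator norm of the interaction, whereas we only bound its diagonal. The closest results we know are those of Mikulincer and Sohn \cite{MS}, who allow one large negative eigenvalue on top of an interaction of small norm, and of Guo, Spielman and Zhang \cite{GSZ}, who use an Ising model for subgaussian vector balancing and prove spectral gap bounds for related spin systems. Morris and Sinclair \cite{MoS} sample signs subject to a fixed number of knapsack constraints. To our knowledge, Theorems \ref{lc.thm} and \ref{ent.thm} are new.

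The central estimate is Lemma \ref{cell.lm}, which says that the Fourier transform of a smoothed sum of random signs is positive up to a negligible part of its mass. Its prototype is the bound on the smoothing parameter of a lattice \cite{MR}. We combine it with known techniques: duplicated variables \cite{Gin}, conditioning on a Gaussian variable \cite{BB}, and the passage from covariance bounds to functional inequalities \cite{CCL,ALO,AJKPV}.

Section \ref{prelim.sec} collects the tools. Section \ref{main.sec} contains the main results and their proofs. Section \ref{ex.sec} treats specific pay-offs and models, and Section \ref{sharp.sec} shows that the noise level has the right order. A variance bound for annealing is proved in the Appendix.

\section{Log-concave functions and Gaussian smoothing}\label{prelim.sec}

Throughout, $|\cdot|$ is the Euclidean norm, $G$ is a standard Gaussian vector in $\R^d$, and $\varphi_\sigma$ is the density of $\sigma G$. The letter $C$ denotes universal constants which may change from line to line, while $C_0$ and $C_1$ are fixed, sufficiently large universal constants. A log-concave function is a function $f:\R^d\to[0,\infty)$, not almost everywhere zero, with $\log f$ concave.

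\paragraph{Two classical inequalities}
Both can be found in \cite{BL}. The Pr\'ekopa--Leindler inequality states that if nonnegative measurable functions satisfy $f_1(x)f_2(y)\le f_3(\frac{x+y}2)^2$ for all $x,y$, then $\int f_1\int f_2\le(\int f_3)^2$.

The Brascamp--Lieb inequality concerns a probability density proportional to $f_0e^{-U}$, where $f_0$ is log-concave and $U$ is smooth and uniformly convex. For every smooth $g$ with bounded gradient,
\begin{equation}\label{BL}
\Var g\le\E\langle\nabla g,(\nabla^2U)^{-1}\nabla g\rangle .
\end{equation}
The case of a nonsmooth $f_0$ follows from the smooth one by approximation.

\paragraph{Entropy}
For a positive function $g$ of $(\xi_1,\dots,\xi_N)$, let $\Ent g=\E[g\log g]-\E g\log\E g$. We write $\Ent_j$ and $\Var_j$ for the entropy and the variance conditionally on all coordinates except the $j$-th. We shall use the inequality $\E[g\psi]\le\Ent g+\log\E e^{\psi}$, valid when $\E g=1$, and the formula
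\begin{equation}\label{HS}
\Ent g=\inf_{c>0}\E[g\log(g/c)-g+c].
\end{equation}
The integrand in \eqref{HS} is nonnegative. The same formula gives $\E\Ent_jg$ if $c$ may depend on the coordinates other than the $j$-th.

\paragraph{Gaussian smoothing}
The following gradient bound is well known.

\begin{lemma}\label{grad.lm}
Let $f:\R^d\to[0,1]$ be measurable and not almost everywhere zero, and let $\Phi=f*\varphi_\sigma$. Then $u=\sqrt{2\log(1/\Phi)}$ is $\sigma^{-1}$-Lipschitz.
\end{lemma}
\begin{proof}
We have $\sigma\nabla\log\Phi(y)=\widetilde\E G$, where $\widetilde\PP$ has density $f(y+\sigma G)/\Phi(y)\le1/\Phi(y)$. For a unit vector $v$ and $\lambda>0$, Jensen's inequality gives $\lambda\widetilde\E\langle v,G\rangle\le\lambda^2/2+u(y)^2/2$. Optimizing in $\lambda$, we get $|\nabla(u^2/2)|\le u/\sigma$.
\end{proof}

\section{Main results}\label{main.sec}

Let $\xi_1,\dots,\xi_N$ be independent random vectors in $\R^d$, independent of $G$, with $|\xi_j|\le b$. Put $Y=\sum_j\xi_j$, and let $p(z)=\E\varphi_\sigma(z-Y)$ be the density of $Y+\sigma G$.

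\paragraph{A covariance inequality}
We begin on the Fourier side. Given $s>0$ and vectors $w_1,\dots,w_N\in\R^d$ with $|w_j|\le1$, set
$$
\rho(\theta)=e^{-s|\theta|^2/2}\prod_{j=1}^N\cos\langle\theta,w_j\rangle .
$$
The zeros of $\rho$ cut $\R^d$ into the convex cells
$$
\mathcal C_k=\{\theta:\ |\langle\theta,w_j\rangle-\pi k_j|<\pi/2\text{ for all }j\},\qquad k\in\mathbb Z^N.
$$
The integral of $\rho$ may be exponentially smaller than that of its Gaussian factor, so a Gaussian tail bound is not enough to discard the outer cells. Instead we compare each of them with the central one.

\begin{lemma}\label{cell.lm}
Let $s\ge144\log(4N)$. Then
\begin{align}
\int_{\mathcal C_0}e^{\langle\lambda,\theta\rangle}\rho(\theta)\,d\theta&\le e^{|\lambda|^2/(2s)}\int_{\mathcal C_0}\rho&&\text{for all }\lambda\in\R^d,\label{central}\\
\int_{\R^d\setminus\mathcal C_0}e^{\langle\lambda,\theta\rangle}|\rho(\theta)|\,d\theta&\le2e^{-s/2}\int_{\mathcal C_0}\rho&&\text{for }|\lambda|\le1.\label{outer}
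\end{align}
\end{lemma}
\begin{proof}
Step 1. We first bound the mass of one nonempty cell. Put
$$
Q_k(\theta)=\frac s2|\theta|^2+\frac12\sum_j(\langle\theta,w_j\rangle-\pi k_j)^2,\qquad
m_k=\sup_{\theta\in\mathcal C_k}\{\langle\lambda,\theta\rangle-Q_k(\theta)\}.
$$
The function $\log\cos r+r^2/2$ is even and concave on $(-\pi/2,\pi/2)$. Hence, for $r,r'$ in this interval,
$$
\sqrt{\cos r\cos r'}\le\cos\Big(\frac{r-r'}2\Big)\exp\Big\{-\frac12\Big(\frac{r+r'}2\Big)^2\Big\}.
$$
If $\theta,\theta'\in\mathcal C_k$, then $\frac{\theta-\theta'}2\in\mathcal C_0$ and $\frac{\theta+\theta'}2\in\mathcal C_k$. Let $f_1=e^{\langle\lambda,\cdot\rangle}|\rho|\mathbf 1_{\mathcal C_k}$. The last inequality and the parallelogram identity give
$$
\sqrt{f_1(\theta)f_1(\theta')}\le\rho\Big(\frac{\theta-\theta'}2\Big)
e^{\langle\lambda,\frac{\theta+\theta'}2\rangle-Q_k(\frac{\theta+\theta'}2)}
\le e^{m_k}(\rho\mathbf 1_{\mathcal C_0})\Big(\frac{\theta-\theta'}2\Big).
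$$
By the Pr\'ekopa--Leindler inequality with $f_2(\theta)=f_1(-\theta)$,
\begin{equation}\label{onecell}
\int_{\mathcal C_k}e^{\langle\lambda,\theta\rangle}|\rho(\theta)|\,d\theta\le e^{m_k}\int_{\mathcal C_0}\rho .
\end{equation}
Since $m_0\le|\lambda|^2/(2s)$, this proves \eqref{central}.

Step 2. Let $|\lambda|\le1$. For a nonempty cell with $k\ne0$, let $\theta_k$ be a point of its closure at which $m_k$ is attained, and let $r_{kj}=\langle\theta_k,w_j\rangle-\pi k_j\in[-\pi/2,\pi/2]$. Some $k_j$ is nonzero, so $|\theta_k|\ge\pi/2$, and therefore $|\theta_k|-s|\theta_k|^2/4\le-s/2$. Thus
$$
e^{m_k}\le e^{-s/2}\,e^{-s|\theta_k|^2/4}\prod_je^{-r_{kj}^2/2}.
$$
To sum over $k$ we use a Gaussian shift, as in the proof of the dual Sudakov inequality \cite{LT}. Let $\Theta=\sqrt{2/s}\,G$ and $\mathcal K=\{\theta:|\langle\theta,w_j\rangle|\le1/6\text{ for all }j\}$. Then $\PP[\Theta\notin\mathcal K]\le2Ne^{-s/144}\le1/2$. Since $\mathcal K$ is symmetric,
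$$
\PP[\Theta-\theta_k\in\mathcal K]=e^{-s|\theta_k|^2/4}\,\E\big[\cosh(\tfrac s2\langle\Theta,\theta_k\rangle)\mathbf 1_{\Theta\in\mathcal K}\big]\ge\tfrac12e^{-s|\theta_k|^2/4}.
$$
Consequently,
\begin{equation}\label{sumcells}
\sum_{k\ne0}e^{m_k}\le2e^{-s/2}\,\E\sum_{k\ne0}\mathbf 1_{\Theta-\theta_k\in\mathcal K}\prod_je^{-r_{kj}^2/2}.
\end{equation}

Step 3. Fix $\Theta$. Every $k$ contributing to the last sum satisfies $|\langle\Theta,w_j\rangle-\pi k_j|\le\pi/2+1/6$ for all $j$. This leaves one or two possible values of $k_j$. If there are two, both satisfy $|\langle\Theta,w_j\rangle-\pi k_j|\ge\pi/2-1/6$, so that $|r_{kj}|\ge\pi/2-1/3$ and $e^{-r_{kj}^2/2}<1/2$. If this happens for exactly $l$ indices $j$, the sum has at most $2^l$ terms, each at most $2^{-l}$. The expectation in \eqref{sumcells} is therefore at most $1$, and \eqref{outer} follows from \eqref{onecell}.
\end{proof}

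Let $\PP_z$ be the law of $(\xi_1,\dots,\xi_N)$ given $Y+\sigma G=z$. Its density with respect to $\PP$ is proportional to $\exp(-|Y-z|^2/(2\sigma^2))$.

\begin{proposition}\label{cov.prop}
Let $b=1$ and $\sigma^2\ge C_1\log(2N)$. Set $\eta=e^{-\sigma^2/8}$ and $\kappa=1+8/\sigma^2$. For all $z,v\in\R^d$ and all bounded measurable $g_1,\dots,g_N$,
\begin{equation}\label{cov}
\Var_z\Big(\frac{\langle v,Y\rangle}{\sigma^2}+\sum_jg_j(\xi_j)\Big)\le\Big(\frac1{\sigma^2}+\eta\Big)|v|^2+\kappa\sum_j\Var_zg_j(\xi_j).
\end{equation}
\end{proposition}
\begin{proof}
Put $s=\sigma^2/2$. In the first two steps, $w_1,\dots,w_N$ are arbitrary vectors of length at most $1$, and $x_j=\langle\theta,w_j\rangle$.

Step 1. Let $\mathcal B=\{\theta:|x_j|\le1\text{ for all }j\}$ and $\zeta=136Ne^{-s/2}$. For a set $I$ of at most two indices, let $\rho_I$ be $\rho$ with the factors $\cos x_j$, $j\in I$, removed. We claim that
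\begin{equation}\label{tail}
\int_{\R^d\setminus\mathcal B}e^{\langle\lambda,\theta\rangle}|\rho_I(\theta)|\,d\theta\le\zeta\int_{\mathcal B}\rho\qquad\text{for }|\lambda|\le1.
\end{equation}
Lemma \ref{cell.lm} applies to $\rho_I$, on replacing $w_j$ with $0$ for $j\in I$. Let $\mathcal C^I\supset\mathcal B$ be the central cell of $\rho_I$, and $Z_I=\int_{\mathcal C^I}\rho_I$. By \eqref{outer}, the complement of $\mathcal C^I$ contributes at most $2e^{-s/2}Z_I$ to the left side of \eqref{tail}. By \eqref{central} with $\lambda\pm sw_j$ in place of $\lambda$, each of the $2N$ sets $\mathcal C^I\cap\{\pm x_j>1\}$ contributes at most
$$
e^{-s+(s+1)^2/(2s)}Z_I\le e^{2-s/2}Z_I.
$$
The total is at most $17Ne^{-s/2}Z_I$. Taking $\lambda=0$ shows that $\int_{\mathcal B}\rho_I\ge Z_I/2$. As $\cos1>1/2$, we get $\int_{\mathcal B}\rho\ge Z_I/8$, which proves \eqref{tail}.

Step 2. For $\tau\in\{-1,1\}^N$ write $W\tau=\sum_j\tau_jw_j$. Let $\E_W$ denote expectation over $\tau$ with weights proportional to $\exp(-|W\tau|^2/(2s))$. For $a\in\R^N$, put $\ell(\tau)=\langle v,W\tau\rangle/s+\langle a,\tau\rangle$. We show that
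\begin{equation}\label{signs}
\E_W\,\ell^2\le\Big(\frac1s+e^{-s/4}\Big)|v|^2+\Big(1+\frac4s\Big)|a|^2 .
\end{equation}
Write $\exp(-|W\tau-tv|^2/(2s))$ as a Fourier integral, multiply by $e^{t\langle a,\tau\rangle}$ and sum over $\tau$. This gives
$$
\E_We^{t\ell}=e^{t^2|v|^2/(2s)}\,\frac{\int e^{-s|\theta|^2/2-it\langle\theta,v\rangle}\prod_j\cos(x_j-ita_j)\,d\theta}{\int\rho}.
$$
Differentiating twice at $t=0$, we find $\E_W\ell^2=|v|^2/s+\int R\big/\int\rho$, where
$$
R=(|a|^2-\langle\theta,v\rangle^2)\rho+2\langle\theta,v\rangle\sum_ja_j\sin x_j\,\rho_{\{j\}}-\sum_{j\ne l}a_ja_l\sin x_j\sin x_l\,\rho_{\{j,l\}} .
$$
On $\mathcal B$ we have $\rho>0$ and $\tan^2x_j\le\frac52x_j^2$, so that
$$
R=\Big\{\sum_ja_j^2(1+\tan^2x_j)-\Big(\langle\theta,v\rangle-\sum_ja_j\tan x_j\Big)^2\Big\}\rho\le\sum_ja_j^2\big(1+\tfrac52x_j^2\big)\rho .
$$
Expanding \eqref{central} at $\lambda=0$ and using \eqref{tail}, we get
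$$
\int_{\mathcal B}x_j^2\rho\le\frac1s\int_{\mathcal C_0}\rho\le\frac{1+\zeta}s\int_{\mathcal B}\rho.
$$
Hence $\int_{\mathcal B}R\le(1+3/s)|a|^2\int_{\mathcal B}\rho$. Outside $\mathcal B$, we use \eqref{tail} together with the bound $\max(1,|r|,r^2/2)\le\cosh r$ to obtain
$$
\int_{\R^d\setminus\mathcal B}|R|\le3N\zeta(|v|^2+|a|^2)\int_{\mathcal B}\rho,\qquad\int\rho\ge(1-\zeta)\int_{\mathcal B}\rho .
$$
For $C_1$ large, these estimates imply \eqref{signs}.

Step 3. Let $\xi,\xi'$ be independent with law $\PP_z$, and set $w_j=(\xi_j-\xi_j')/2$ and $a_j=g_j(\xi_j)-g_j(\xi_j')$. The density of the pair with respect to $\PP\otimes\PP$ is proportional to
$$
\exp\Big(-\frac1{\sigma^2}\Big|\frac{Y+Y'}2-z\Big|^2\Big)\exp\Big(-\frac1{2s}\Big|\sum_jw_j\Big|^2\Big).
$$
Exchanging $\xi_j$ and $\xi_j'$ preserves $\PP\otimes\PP$ and the first factor, and changes the signs of $w_j$ and $a_j$. Averaging over the $2^N$ exchanges shows that the variance in \eqref{cov} equals
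$$
\tfrac12\,\E\Big(\frac1s\Big\langle v,\sum_jw_j\Big\rangle+\sum_ja_j\Big)^2=\tfrac12\,\E\big[\E_W\ell^2\big].
$$
It remains to apply \eqref{signs} and to note that $\frac12\E a_j^2=\Var_zg_j(\xi_j)$.
\end{proof}

\paragraph{Log-concavity}
Our first theorem needs only the case $g_j=0$.

\begin{theorem}\label{lc.thm}
Let $0<\varepsilon\le1$ and $\sigma^2\ge C_0b^2\log(2N/\varepsilon)$. There is a log-concave function $\bar p$ such that the density $p$ of $Y+\sigma G$ satisfies
$$
p(z)\le\bar p(z)\le e^{\varepsilon}p(z)\qquad\text{for all }z\in\R^d .
$$
\end{theorem}
\begin{proof}
By scaling, take $b=1$. Proposition \ref{cov.prop} gives
\begin{equation}\label{hess}
\nabla^2\log p(z)=\sigma^{-4}\Cov_z(Y)-\sigma^{-2}I_d\le\eta I_d.
\end{equation}
Moreover, $\log p(z)+|z|^2/(2\sigma^2)$ has gradient $\sigma^{-2}\E_zY$, of length at most $N/\sigma^2$. Let $Z$ be a finitely valued random vector with mean $z$, and let $r^2=\E|Z-z|^2$. The two bounds yield
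$$
\E\log p(Z)-\log p(z)\le\min\Big\{\frac{\eta r^2}2,\ \frac{Nr-r^2/2}{\sigma^2}\Big\}\le2\eta N^2\le\varepsilon,
$$
because the second term in the minimum is negative for $r>2N$. We may therefore take for $\log\bar p$ the concave envelope of $\log p$.
\end{proof}

\paragraph{The optimal measure}
Let $f$ be a log-concave pay-off, $\Phi=f*\varphi_\sigma$, and $V=\E f(Y+\sigma G)=\E\Phi(Y)$. Under the zero-variance measure, the summands have law
$$
d\PP^*=V^{-1}\Phi(Y)\,d\PP .
$$
Given the summands, $G$ has a log-concave law, so the difficulty lies in simulating the summands.

\begin{theorem}\label{ent.thm}
Let $\sigma^2\ge C_0b^2\log(2N)$ and let $f$ be log-concave. For every bounded measurable function $g\ge0$ of $(\xi_1,\dots,\xi_N)$,
\begin{equation}\label{tensor}
\Ent^*g\le2\sum_{j=1}^N\E^*\Ent^*_jg\qquad\text{and}\qquad\Var^*g\le2\sum_{j=1}^N\E^*\Var^*_jg .
\end{equation}
\end{theorem}

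\begin{remark}\label{update.rem}
An \emph{update} chooses $j$ uniformly and resamples $\xi_j$ from its conditional law under $\PP^*$. Its transition operator is an average of $N$ conditional expectations. By \eqref{tensor}, it contracts both the relative entropy with respect to $\PP^*$ and the $L^2(\PP^*)$ norm of centered functions by the factor $1-\frac1{2N}$. An update does not require knowing $V$.
\end{remark}

\begin{proof}
Take $b=1$. By approximation, we may assume that $g$ is bounded away from zero. The variance inequality follows from the entropy inequality for $1+tg$ as $t\to0$. In Steps 1--3 we assume that $\sigma^2\ge\frac12C_0\log(2N)$ and that $f(z)e^{\alpha|z|^2/2}$ is log-concave for some $\alpha>\eta$.

Step 1. We show that every bounded additive function $\psi=\sum_jg_j(\xi_j)$ satisfies
\begin{equation}\label{SI}
\Var^*\psi\le\kappa\sum_j\Var^*g_j(\xi_j).
\end{equation}
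The law $\PP^*$ is the mixture of the laws $\PP_z$, where $z$ has density $fp/V$. Let $U(z)=\alpha|z|^2/2-\log p(z)$. By \eqref{hess},
$$
\nabla^2U=(\sigma^{-2}+\alpha)I_d-\sigma^{-4}\Cov_z(Y)\ge(\alpha-\eta)I_d,
$$
and $fp$ is the product of $e^{-U}$ and a log-concave function. The gradient of $z\mapsto\E_z\psi$ is $c(z)=\sigma^{-2}\Cov_z(Y,\psi)$, which is bounded. Expanding the left side of \eqref{cov}, we obtain for every $v$
$$
\Var_z\psi+2\langle v,c\rangle-\langle v,\nabla^2U\,v\rangle\le\kappa\sum_j\Var_zg_j(\xi_j).
$$
The maximum of the left side over $v$ is $\Var_z\psi+\langle c,(\nabla^2U)^{-1}c\rangle$. By \eqref{BL} and the law of total variance, its average over $z$ is at least $\Var^*\psi$. The average of the right side is at most $\kappa\sum_j\Var^*g_j(\xi_j)$. This proves \eqref{SI}.

The laws of the $\xi_j$ on the unit ball were arbitrary. Hence \eqref{SI} remains true if we fix some coordinates, or multiply $\PP^*$ by a product of positive bounded functions of one coordinate each.

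Step 2. We pass to entropy as in \cite{AJKPV}. Suppose $\E^*g=1$, and put $h_j=\E^*[g\,|\,\xi_j]$ and $h_j^t=1+t(h_j-1)$. For $0\le t\le1$ define
$$
\chi(t)=\log\E^*\prod_j(h_j^t)^{1/\kappa}.
$$
Then $\chi(0)=\chi'(0)=0$. Let $\E_t$ refer to $\PP^*$ reweighted by this product, and let $g_j=(h_j-1)/h_j^t$. By Step 1,
$$
\chi''(t)=\kappa^{-2}\Var_t\Big(\sum_jg_j\Big)-\kappa^{-1}\sum_j\E_tg_j^2\le0 .
$$
Thus $\chi(1)\le0$, and
\begin{equation}\label{EI}
\frac1\kappa\sum_j\Ent^*h_j=\E^*\Big[g\log\prod_jh_j^{1/\kappa}\Big]\le\Ent^*g+\chi(1)\le\Ent^*g .
\end{equation}
The same holds when some coordinates are fixed.

Step 3. Let $A_l$ be the best constant in the entropy inequality, over all measures obtained by fixing all but $l$ coordinates. Clearly $A_1=1$. For such a measure, sum the identity $\Ent g=\Ent\E[g\,|\,\xi_j]+\E\Ent(g\,|\,\xi_j)$ over the free coordinates. By \eqref{EI},
$$
(l-\kappa)\Ent g\le\sum_j\E\Ent(g\,|\,\xi_j)\le(l-1)A_{l-1}\sum_j\E\Ent_jg .
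$$
Since $\kappa-1=8/\sigma^2$ and $C_0$ is large,
$$
A_N\le\prod_{l=1}^{N-1}\Big(1-\frac{\kappa-1}l\Big)^{-1}\le\exp\{2(\kappa-1)(1+\log N)\}\le\sqrt2 .
$$

Step 4. Now let $f$ and $\sigma$ be as in the theorem. Put $\alpha=2e^{-\sigma^2/16}$ and $\lambda=1+\alpha\sigma^2\le2$. Completing the square shows that $\Phi(y)e^{-\alpha|y|^2/2}$ is proportional to $(\tilde f*\varphi_{\tilde\sigma})(y)$, where
$$
\tilde f(z)=f(\lambda z)e^{-\alpha\lambda|z|^2/2},\qquad\tilde\sigma^2=\sigma^2/\lambda\ge\sigma^2/2 .
$$
As $\alpha>e^{-\tilde\sigma^2/8}$, Steps 1--3 apply to the law proportional to $e^{-\alpha|Y|^2/2}d\PP^*$. The weight $e^{-\alpha|Y|^2/2}$ varies by a factor of at most $e^{\alpha N^2/2}\le\sqrt2$. By \eqref{HS} and its conditional version, removing this weight multiplies the constant by at most $\sqrt2$ (the Holley--Stroock argument).
\end{proof}

\paragraph{Computing the price}
We use annealed importance sampling \cite{Neal}, switching the summands on gradually.

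\begin{proposition}\label{ais.prop}
In the setting of Theorem \ref{ent.thm}, suppose that $f\le1$, that each $\xi_j$ has a known law with at most $q$ atoms, and that $V\ge e^{-M}$ for a known $M\ge1$. For $0<\delta\le1$ there is an unbiased estimator $\widehat V\ge0$ of $V$, with $\Var\widehat V\le\delta^2V^2$, which uses at most $CqN^3(M+N^2)\delta^{-2}$ evaluations of $\Phi$.
\end{proposition}
\begin{proof}
There is a point of the ball of radius $Nb$ at which $\Phi\ge V$. By Lemma \ref{grad.lm} and $\sigma\ge b$, we have $u\le\sqrt{2M}+2N$ throughout this ball. Hence $t\mapsto\log\Phi(tY)$ is Lipschitz on $[0,1]$, with constant $D=N(\sqrt{2M}+2N)$.

Let $r=\lceil250D^2/\delta^2\rceil$, and let $\mu_k$ be the law proportional to $\Phi(\frac krY)\,d\PP$. Draw a configuration $x_0$ from $\mu_0=\PP$. For $k=1,\dots,r$, obtain $x_k$ from $x_{k-1}$ by $2N$ updates for $\mu_k$. Each update costs at most $q$ evaluations. Set
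$$
\widehat V=\Phi(0)\prod_{k=0}^{r-1}\frac{\Phi(\frac{k+1}rY(x_k))}{\Phi(\frac krY(x_k))}=V\prod_{k=0}^{r-1}\frac{d\mu_{k+1}}{d\mu_k}(x_k).
$$
Theorem \ref{ent.thm} applies to the vectors $\frac kr\xi_j$, so $2N$ updates contract centered functions by at least a factor $2$. Also $|\log(d\mu_{k+1}/d\mu_k)|\le2D/r$, so $|d\mu_{k+1}/d\mu_k-1|\le4D/r$. Lemma \ref{ais.lm} in the Appendix gives $\E\widehat V=V$ and $\E\widehat V^2\le V^2e^{112D^2/r}\le(1+\delta^2)V^2$.
\end{proof}

\begin{remark}
The estimator remains unbiased if the bound $V\ge e^{-M}$ fails. When the bound holds, the proof shows that the relative entropy of $\PP$ with respect to $\PP^*$ is at most $\frac12(\sqrt{2M}+2N)^2$. By Remark \ref{update.rem} and Pinsker's inequality, $CN\log(2NM/\delta)$ updates started from $\PP$ then produce a sample within total variation distance $\delta$ of $\PP^*$.
\end{remark}

\paragraph{L\'evy processes}
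Let $X_t=\gamma t+A^{1/2}B_t+J_t$ be a L\'evy process in $\R^n$. Here $A$ is positive definite, $B$ is a standard Brownian motion, and $J$ is an independent L\'evy process carrying the jumps. Fix dates $0=t_0<t_1<\dots<t_m=T$ with $t_l-t_{l-1}\ge\Delta$. A \emph{Black--Scholes valuation} of a pay-off $F$ is an evaluation of
$$
\E F(y_1+A^{1/2}B_{t_1},\dots,y_m+A^{1/2}B_{t_m})
$$
for deterministic $y_1,\dots,y_m\in\R^n$.

\begin{theorem}\label{levy.thm}
Let $F:\R^{nm}\to[0,1]$ be log-concave, let $V=\E F(X_{t_1},\dots,X_{t_m})\ge e^{-M}$ for a known $M\ge1$, and let $0<\delta\le1$. In each of the following cases, $V$ can be computed with relative error at most $\delta$, with probability at least $3/4$.
\begin{itemize}
\item[i.] The process $J$ is compound Poisson with intensity $\Lambda$ and $q$ possible jump sizes $x$, all with $|A^{-1/2}x|\le b$, and
$$
\Delta\ge C_0b^2\log(2N),\qquad N=\lceil2\Lambda T+M+\log(100/\delta)\rceil .
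$$
The algorithm uses at most $CqmN^6\delta^{-2}$ Black--Scholes valuations.
\item[ii.] For some $\beta,h>0$ we have $\E\exp(|A^{-1/2}J_t|/\beta)\le2$ for all $t\le h$, and
$$
\Delta\ge C\beta^2\big(M+\log^3(2N/\delta)\big),\qquad N=m+\lceil T/h\rceil .
$$
The algorithm uses at most $CN^4(M+N^2)\delta^{-4}$ Black--Scholes valuations and $CN^2\delta^{-2}$ simulated increments of $J$.
\end{itemize}
\end{theorem}
\begin{proof}
Remove the drift and multiply the increment of $X$ over $(t_{l-1},t_l]$ by $\sqrt{\Delta/(t_l-t_{l-1})}\,A^{-1/2}$. After this affine change of variables, $V=\E f(Y+\sigma G)$ in dimension $d=nm$, where $f$ is log-concave, $\sigma^2=\Delta$, and $Y$ is the contribution of $J$. An increment $x$ of $J$ within one monitoring interval contributes a vector of length at most $|A^{-1/2}x|$. Evaluating $\Phi=f*\varphi_\sigma$ is a Black--Scholes valuation.

Case i. Let $p_k$ be the probability of $k$ jumps, and $V_k$ the price conditional on this event. Given $k$ jumps, $Y$ is a sum of $k$ independent vectors of length at most $b$, each taking at most $qm$ values. By Chernoff's bound, $\sum_{k>N}p_k\le e^{2\Lambda T-N}\le\delta V/100$. Put $M'=M+\log(100/\delta)\le N$ and $\widehat V_0=\Phi(0)$. For $1\le k\le N$, compute the estimator $\widehat V_k$ of Proposition \ref{ais.prop} with parameters $M'$ and $\delta/10$. Return $\sum_{k\le N}p_k\widehat V_k$.

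The indices with $V_k\ge e^{-M'}$ contribute a standard deviation of at most $\delta V/10$. Their error exceeds $\delta V/2$ with probability at most $1/25$. The other indices contribute a nonnegative variable with mean at most $\delta V/100$, which exceeds $\delta V/4$ with probability at most $1/25$. This gives the accuracy, and summing the costs over $k$ gives the stated bound.

Case ii. Divide the monitoring intervals into at most $N$ steps of length at most $h$. Then $Y=\sum_{j\le N}\xi_j$, with independent $\xi_j$ satisfying $\E e^{|\xi_j|/\beta}\le2$. Draw $q=\lceil CN/\delta^2\rceil$ independent copies of each $\xi_j$, and replace its law with their empirical law. Let $\widetilde V$ be the resulting value of $\E\Phi(Y)$, a product-form estimator in the sense of \cite{KCJ}. Then $\E\widetilde V=V$.

For a set $I$ of indices, put $Y_I=\sum_{j\in I}\xi_j$ and $\Psi_I(y)=\E\Phi(y+Y_{I^c})$. Expanding the square, and recording the set of indices at which the same copy is used twice, gives
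$$
\E\widetilde V^2=\sum_Iq^{-|I|}(1-1/q)^{N-|I|}\,\E\Psi_I(Y_I)^2 .
$$
By Lemma \ref{grad.lm}, $\log\max(\Psi_I,V)$ is Lipschitz with constant $\lambda=\sqrt{2M}/\sigma\le1/(2\beta)$. Hence
$$
\Psi_I(y)\,\E e^{-\lambda|y-Y_I|}\le\E\max(\Psi_I(Y_I),V)\le2V .
$$
By Jensen's inequality, $\Psi_I(y)\le2Ve^{\lambda|y|}\E e^{\lambda|Y_I|}$, and so $\E\Psi_I(Y_I)^2\le4^{|I|+1}V^2$. Since $\Psi_\emptyset(0)=V$,
$$
\Var\widetilde V\le4V^2\big\{(1+3/q)^N-(1-1/q)^N\big\}\le\delta^2V^2/144,
$$
if the constant in $q$ is large enough. Thus $|\widetilde V-V|\le\delta V/3$ except with probability $1/16$.

Except with a further probability $1/16$, all the copies have length at most $b=\beta\log(32Nq)$. The assumption on $\Delta$ ensures that $\sigma^2\ge C_0b^2\log(2N)$. Apply Proposition \ref{ais.prop} to the empirical laws, with parameters $M+1$ and $\delta/12$. It estimates $\widetilde V$ with relative error at most $\delta/3$, except with probability $1/16$.
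\end{proof}

\begin{remark}\label{approx.rem}
The valuations need not be exact. Suppose that there are $R$ of them, and that each has relative error at most $\zeta$ with conditional probability at least $1-\zeta$. The exact and the approximate algorithm can be coupled so that, outside an event of probability $CR\zeta$, they visit the same configurations and their outputs differ by a factor of at most $e^{CR\zeta}$. A small multiple of $\delta/R$ is therefore a sufficient accuracy. Each valuation is the integral of a log-concave function in dimension $nm$. Given the usual starting information, such integrals are computed in randomized polynomial time by \cite{LV}.
\end{remark}

\section{Examples}\label{ex.sec}

\paragraph{Basket, Asian and barrier options}
As observed in \cite{GT}, the put pay-off
$$
F(x)=\Big(1-\frac1K\sum_{i,l}c_{il}\,e^{x^i_{t_l}}\Big)^+,\qquad c_{il}\ge0,
$$
is log-concave. So are the corresponding digital put, the indicator that a basket stays below a barrier at all dates, and the indicator that each asset stays between two barriers at all dates. Products of these pay-offs are again log-concave, and all of them are admissible in Theorem \ref{levy.thm}.

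\paragraph{Many assets}
Let $J$ be the sum of its jumps, with L\'evy measure $\nu$, and suppose that $\Lambda_\beta=\int(e^{|A^{-1/2}x|/\beta}-1)\,\nu(dx)$ is finite. Then $\E\exp(|A^{-1/2}J_t|/\beta)\le e^{t\Lambda_\beta}$, so we may take $h=(\log2)/\Lambda_\beta$ in case ii. If $\Lambda_\beta$ grows polynomially with $n$ for a fixed $\beta$, the number of valuations is polynomial in $n$, and the dimension adds only a term of order $\log^3n$ to the condition on $\Delta$. No factor structure or independence between assets is required.

\paragraph{The large deviations regime}
In the scaling of \cite{GT}, one estimates $V_\varepsilon=\E e^{H(X^\varepsilon)/\varepsilon}$, where $X^\varepsilon_t=\varepsilon X_{t/\varepsilon}$. Let $A$ be positive definite, let $H\le0$ be a concave function of finitely many dates, with the value $-\infty$ allowed, and assume that $V_\varepsilon\ge e^{-I/\varepsilon}$ for some $I>0$.

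Suppose first that $X$ has all exponential moments, as in Merton's model, and that the dates are fixed. By taking $h$ small we can make $\beta$ as small as we wish. Case ii then applies for every $I$ once $\varepsilon$ is small, with $N=O(1/\varepsilon)$. If $J$ has finitely many jump sizes, case i also allows $H$ to depend on $\varepsilon$, and the dates to be as close as a constant times $\varepsilon\log(1/\varepsilon)$. In both situations, for fixed accuracy, the number of valuations is polynomial in $1/\varepsilon$, with a degree independent of the model and of the pay-off. Logarithmic efficiency of a tilt only guarantees a sample size $e^{o(1/\varepsilon)}$.

\paragraph{A pure jump model}
For Lipschitz log-payoffs the noise can be added artificially. Let $X$ be compound Poisson in $\R^n$, with intensity $\Lambda$ and $q$ jump sizes of length at most $b$. Let $f=e^H$, where $H\le0$ is concave and $L$-Lipschitz for the maximum norm, and suppose that $V=\E f(X_T)\ge e^{-M}$. With $N$ as in case i, relative error $\delta$ is achieved with probability at least $3/4$ using $q(nN/\delta)^{C(1+L^2b^2)}$ evaluations of $H$.

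To see this, take $\sigma^2=C_0b^2\log(2N)$ and $\Gamma=2ne^{2L^2\sigma^2}\ge\E e^{2L\sigma|G|_\infty}$. Then $\Gamma^{-1}\le\Phi/f\le\Gamma$. Given $k\le N$ jumps, run Proposition \ref{ais.prop} with parameters $M'+\log\Gamma$ and $1$, and multiply its output by $(f/\Phi)(Y(x_r))$. By Lemma \ref{ais.lm}, the result is unbiased for the conditional price $V_k$. Its second moment is at most $2\Gamma^4V_k^2$ when $V_k\ge e^{-M'}$. Average $C\Gamma^4\delta^{-2}$ copies and conclude as in case i. Finally, $f(y+\sigma G)$ has relative second moment at most $\Gamma^3$, so plain Monte Carlo evaluates $\Phi$ to the accuracy of Remark \ref{approx.rem} within the stated cost.

\paragraph{Ising models}
Take $f=\varphi_\sigma$ and $\xi_j=\tau_jv_j$, with independent biased signs $\tau_j$. Theorem \ref{ent.thm} shows that \eqref{tensor} holds for every law on $\{-1,1\}^N$ proportional to $\exp(\langle a,\tau\rangle-\frac12\langle\tau,Q\tau\rangle)$, where $a\in\R^N$ and $Q$ is positive semidefinite with $\max_jQ_{jj}\le1/(2C_0\log(2N))$. No further condition is placed on the rank or the norm of $Q$.

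\section{Optimality of the noise level}\label{sharp.sec}

Below the logarithmic level, the lattice structure of the summands can survive the smoothing.

\begin{proposition}\label{sharp.prop}
For infinitely many $N$ and all $1\le\sigma^2\le\frac1{50}\log N$, the following hold with $b=1$.
\begin{itemize}
\item[i.] There are independent summands such that no log-concave $\bar p$ satisfies $p\le\bar p\le\exp(N^{1/5})\,p$.
\item[ii.] There are independent summands and a log-concave $f$ for which both inequalities in \eqref{tensor} fail even with the constant $\exp(N^{1/5})$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $d$ be the square of a large even integer, and $N=d^2+8d$. Let $R_k$ be a sum of $k$ symmetric signs, with $k$ even. Comparing binomial coefficients gives
\begin{equation}\label{binom}
1-2j^2/k\le\PP[R_k=2j]/\PP[R_k=0]\le1,\qquad j\in\mathbb Z .
\end{equation}
For $1\le\omega^2\le\frac1{10}\log d$, let $p_\omega$ be the density of $R_d$ plus an independent centered Gaussian variable of variance $\omega^2$. By Poisson summation,
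$$
\vartheta(y):=\sum_{j\in\mathbb Z}\varphi_\omega(y-2j)=\frac12\sum_{l\in\mathbb Z}e^{-\pi^2\omega^2l^2/2}\cos(\pi ly).
$$
Hence $\vartheta(1)\le1/2$ and $\vartheta(0)=\vartheta(2)\ge\vartheta(1)+2d^{-1/2}$. By \eqref{binom}, for $y\in\{0,1,2\}$ the ratio $p_\omega(y)/\PP[R_d=0]$ lies between $\vartheta(y)-C\omega^2/d$ and $\vartheta(y)$. For large $d$ it follows that
\begin{equation}\label{dip}
\min\{p_\omega(0),p_\omega(2)\}^d\ge e^{\sqrt d}\,p_\omega(1)^d .
\end{equation}
Both $\omega=\sigma$ and $\omega=\sqrt2\sigma$ are in the permitted range, and $N^{1/5}=o(\sqrt d)$.

For i, take $d$ symmetric summands $\pm e_i$ for each basis vector $e_i$ of $\R^d$, and let the other $8d$ summands vanish. Then $p(z)=\prod_ip_\sigma(z_i)$. With $\mathbf 1=(1,\dots,1)$, a log-concave $\bar p\ge p$ satisfies
$$
\bar p(\mathbf 1)\ge\sqrt{p(0)\,p(2\cdot\mathbf 1)}\ge e^{\sqrt d}p(\mathbf 1).
$$

For ii, let the other $8d$ summands instead be $\pm\mathbf 1/\sqrt d$ with symmetric signs, and write their sum as $\Xi\,\mathbf 1$. Take $f=\varphi_\sigma$. Then $\PP^*[\Xi=y]$ is proportional to $\PP[\Xi=y]\,p_{\sqrt2\sigma}(y)^d$. By \eqref{binom} and \eqref{dip},
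$$
\PP^*[\Xi=2]\ge\tfrac34e^{\sqrt d}\,\PP^*[\Xi=1]>0 .
$$
Let $g$ be the indicator of $\{\Xi>1\}$. By symmetry, $\Var^*g\ge\frac12\PP^*[\Xi=2]$. A change of one summand can alter $g$ only if $\Xi=1$ before or after it, so $\sum_j\E^*\Var_j^*g\le8d\,\PP^*[\Xi=1]$. The variance inequality thus fails with the constant $\exp(N^{1/5})$. So does the entropy inequality, which implies it.
\end{proof}

\section*{Appendix}

\begin{lemma}\label{ais.lm}
Let $\mu_0,\dots,\mu_r$ be equivalent probability measures on a finite set, let $g_k=d\mu_{k+1}/d\mu_k$, and let $P_k$ be a Markov kernel reversible for $\mu_k$. Draw $x_0$ from $\mu_0$ and $x_k$ from $P_k(x_{k-1},\cdot)$, and put $Z=\prod_{k<r}g_k(x_k)$. Then $\E[Z\psi(x_r)]=\mu_r(\psi)$ for every $\psi$. If moreover $|g_k-1|\le\zeta\le1/10$ and each $P_k$ has norm at most $1/2$ on the centered functions of $L^2(\mu_k)$, then $\E Z^2\le e^{7r\zeta^2}$.
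\end{lemma}
\begin{proof}
The first claim follows by induction from $(g_k\mu_k)P_{k+1}=\mu_{k+1}$.

For the second, let $h_k$ be the density with respect to $\mu_k$ of the measure $\E[\prod_{l<k}g_l(x_l)^2;\,x_k\in\cdot\,]$. Then $h_0=1$ and, by reversibility, $h_{k+1}=P_{k+1}(h_kg_k)$. Put $a_k=\mu_k(h_k)$ and $d_k=\|h_k-a_k\|_{L^2(\mu_k)}$. Since $\mu_k(g_k)=1$,
\begin{align*}
a_{k+1}&=a_k\mu_k(g_k^2)+\mu_k\big((h_k-a_k)(g_k^2-1)\big)\le(1+\zeta^2)a_k+3\zeta d_k,\\
d_{k+1}&\le\tfrac12\|h_kg_k-a_k\|_{L^2(\mu_{k+1})}\le\tfrac12\sqrt{1+\zeta}\,\big((1+\zeta)d_k+\zeta a_k\big)\le\tfrac35(d_k+\zeta a_k).
\end{align*}
By induction, $a_k\le(1+7\zeta^2)^k$ and $d_k\le2\zeta(1+7\zeta^2)^k$. Finally, $\E Z^2=a_r$.
\end{proof}

\end{document}
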